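# The Dependence on the Degree in Affine Scaling with Exact Line Search for General LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affine scaling algorithm of Illés, Nagy and Terlaky for general Linear Complementarity Problems (LCPs) has an iteration bound that is exponential in its degree $r$. We study how far this dependence can be improved. We keep their exact line search and neighborhood, take $r\ge1$ and dimension $n\ge3$, and require every Newton direction to satisfy the $\mathcal P_*(\kappa)$ inequality. Then $O((1+\kappa)n+r)$ iterations halve the complementarity gap, but no bound independent of $r$ exists. For fixed $n$ and $\kappa$, the worst-case number of iterations is $\Theta((\log\log r)^{n-2})$, and a positive definite matrix attains this order. For $\kappa=0$ and $r=n^\alpha$ with fixed $\alpha>1$, it is $n^{f(\alpha)+o(1)}$, where $f$ interpolates $1+\log_2\alpha$ linearly between consecutive powers of two. The examples for this last result are triangular matrices for which the inequality is required only along the Newton directions.

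*Key words:* linear complementarity problem, $\mathcal P_*$-matrix, interior point method, affine scaling method, exact line search, lower bound.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the *Linear Complementarity Problem* (LCP) asks for vectors $x,s$ with
$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$

The problem is NP-hard, but Interior Point Methods (IPMs) solve it in time polynomial in $\kappa$ and the input size if $M$ is a $\mathcal P_*(\kappa)$-matrix [7]. Illés, Nagy and Terlaky [4] use the fact that some IPMs need the $\mathcal P_*(\kappa)$ inequality only for their own Newton directions. Their algorithms accept any matrix, and either reduce the complementarity gap or certify that the matrix is not in the class.

One of these algorithms is the affine scaling method of degree $r$ with exact line search. For $r>1$ its iteration bound contains the factor $2^{2r-2}$. We ask what should replace this factor.

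Let $H(n,r,\kappa)$ be the worst-case number of iterations needed to halve the gap when all Newton directions satisfy the $\mathcal P_*(\kappa)$ inequality (Definition 2). Throughout, $n\ge3$, $r\ge1$, and
$$K=1+4\kappa,\qquad \varrho=\frac{r}{\log(1+r/(Kn))}.$$
Note that $Kn\le\varrho\le Kn+r$. Our results are the following.

* For every integer $j\ge0$ we have $H\le7K(3n)^j(\varrho/K)^{2^{-j}}$ (Theorem 7). In particular, the exponential factor can be dropped altogether when $r=O(Kn)$.
* If $(Kn)^{1+1/a}\le r\le n^a$ for a fixed $a>1$ and $n$ is large, the best of these bounds is sharp up to a constant factor (Theorem 12). For example, with $\kappa=0$ the degrees $n^2\log n$, $n^4\log n$ and $n^8\log n$ give $H=\Theta(n^2)$, $\Theta(n^3)$ and $\Theta(n^4)$. The matrices in these examples need not belong to $\mathcal P_*(\kappa)$.
* For fixed $n$ and $\kappa$ we have $H=\Theta((\log\log r)^{n-2})$ as $r\to\infty$. The lower bound uses a positive definite matrix. When $r$ is doubly exponential in $n$, the same matrix forces exponentially many iterations (Theorems 8 and 11).

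The exact line search is essential for this behavior. A fixed step length halves the gap in $O(Kn^2)$ iterations for every $r\ge1$, in a somewhat wider neighborhood (Proposition 13).

Section 2 describes the algorithm and a single step. Section 3 reviews earlier work. Section 4 proves the upper bounds, then the lower bounds, and finally the fixed step result.

**Notation:** Products and powers of vectors are taken coordinatewise, and $\log$ is the natural logarithm. The set of strictly feasible points is $\mathcal F^0=\{(x,s)>0:s=Mx+q\}$. For such a point we write
$$w=xs,\qquad v=\sqrt w,\qquad V=\max(v),\qquad y_i=\tfrac12\log(s_i/x_i).$$
The *position* of coordinate $i$ is $p_i=-\log v_i$, and $P=-\log V$ is the smallest position. A coordinate with $p_i=P$ is a *leader*. A superscript $+$ marks values after a step. The *drop* of the step is $\delta=P^+-P$.

## 2. Matrix classes and the affine scaling step

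**Definition 1** A vector $u\in\mathbb R^n$ *passes the $\kappa$-test* if
$$K\sum_{i:\,u_i(Mu)_i>0}u_i(Mu)_i+\sum_{i:\,u_i(Mu)_i<0}u_i(Mu)_i\ge0. \tag{2}$$
The matrix $M$ belongs to $\mathcal P_*(\kappa)$ if all vectors pass this test.

The affine scaling direction of degree $r$ solves
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=-2w\,(v/V)^{2r}. \tag{3}$$
It is a positive multiple of the direction in [4], so it gives the same iterates. For a step length $\eta\ge0$ put
$$\eta_i=\eta\,(v_i/V)^{2r},\qquad w(\eta)=(x+\eta\Delta x)(s+\eta\Delta s).$$
We call $\eta$ *admissible* if the new point is nonnegative and $\max w(\eta)\le2\min w(\eta)$. This is the neighborhood with $\tau=\sqrt2$ used in [4, Theorem 14].

**Algorithm 1 – Affine scaling algorithm of degree $r$**

```
Input: κ ≥ 0;  ε > 0;  r ≥ 1;  (x,s) ∈ F⁰ with max(xs) ≤ 2 min(xs)
while xᵀs ≥ ε do
    if (3) has no unique solution then return "M is not a P₀-matrix";
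    if Δx fails the κ-test then return the certificate Δx;
    η := the admissible step length with the smallest gap;
    (x,s) := (x,s) + η(Δx,Δs);
end
```

**Definition 2** $H(n,r,\kappa)$ is the supremum of $T+1$ over all real data $M,q$, all starting points, and all $T$ such that the gap still exceeds half its initial value after $T$ complete iterations.

Thus Algorithm 1 stops after $O(H\log(x^Ts/\varepsilon))$ iterations whenever $\varepsilon\le x^Ts/2$. Any bound of this form must have a coefficient of order at least $H$.

**Lemma 3** Let $(x,s)\in\mathcal F^0$ and let $(\Delta x,\Delta s)$ solve (3).

(a) Feasible step lengths satisfy $\eta\le1$, and each $w_i(\eta)$ is strictly decreasing on the feasible interval.

(b) If the new point is strictly feasible, then
$$v_i^+\cosh(y_i^+-y_i)=v_i(1-\eta_i)\quad\text{for all }i. \tag{4}$$
Conversely, two points of $\mathcal F^0$ related by (4) with $\eta>0$ differ by $\eta$ times a solution of (3). Moreover, (4) implies
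$$p_i^+\ge p_i+\eta_i,\qquad \eta\le\delta e^{2r\delta}. \tag{5}$$

(c) If $\Delta x$ passes the $\kappa$-test, then $w_i(\eta)\ge w_i(1-2\eta_i)-K\sum_jw_j\eta_j^2$.

**Proof:** By (3), the factors $1+\eta\Delta x_i/x_i$ and $1+\eta\Delta s_i/s_i$ have sum $2(1-\eta_i)$. For a leader this gives $\eta\le1$. Their product either is concave with negative initial slope, or has two decreasing nonnegative factors. This proves (a).

Since $x_i=v_ie^{-y_i}$ and $s_i=v_ie^{y_i}$, the same sum equals $2(v_i^+/v_i)\cosh(y_i^+-y_i)$. This gives (4), its converse, and the first part of (5). If $i$ is a leader after the step, then $\delta\ge(p_i-P)+\eta e^{-2r(p_i-P)}$. Hence $p_i-P\le\delta$, and the second part of (5) follows.

Finally, $\eta^2\Delta x_j\Delta s_j\le w_j\eta_j^2$ for every $j$. Together with (2) this gives the standard estimate (c). ■

Small positive steps are admissible, because on the boundary of the neighborhood the largest products fall at a higher relative rate than the smallest ones. By (a), the algorithm takes the *largest* admissible step. Each iteration therefore either solves (1) or ends at a strictly feasible point with
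$$\max w^+=2\min w^+. \tag{6}$$

We also record a consequence of (5) and $r\ge1$:
$$2^{-r}\eta\le0.62\,\delta\quad\text{and}\quad1-e^{-2\delta}\ge1.8\,\delta\qquad\text{if }\delta\le0.1. \tag{7}$$

## 3. Previous results

Jansen, Roos and Terlaky [6] introduced the directions (3) for positive semidefinite LCPs. Illés, Roos and Terlaky [5] extended the analysis to $\mathcal P_*(\kappa)$-matrices. For general matrices the known bound is the following.

**Theorem 4** ([4, Theorem 14]) Let $r>1$, let $n$ be sufficiently large, and start in the above neighborhood. Within
$$O\!\left(2^{2r-2}\,n(1+4\hat\kappa)\log\frac{(x^0)^Ts^0}{\varepsilon}\right)$$
iterations, the affine scaling algorithm of [4] reaches gap at most $\varepsilon$ or certifies that $M\notin\mathcal P_*(\tilde\kappa)$. Here $\tilde\kappa$ is prescribed, and $\hat\kappa\le\tilde\kappa$ is the largest estimate of $\kappa$ used in the run.

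The algorithm of [4] examines $\Delta x$ only after a step with too little progress. Algorithm 1 examines it in every iteration, at an extra cost of $O(n)$ operations. With $\tilde\kappa=\kappa$, both versions produce the same iterates until one of them stops. Our lower bounds hold for both versions. Our upper bounds hold for both if $M\in\mathcal P_*(\kappa)$, but for general matrices they use the test in every iteration.

Theorem 4 concerns dimensions that are large compared with the degree, and there we remove the exponential factor. Our lower bounds have $r>n$. They show that this improvement cannot be extended to all degrees. We know of no earlier subexponential upper bound in $r$ for this algorithm, and of no lower bound that grows with $r$.

Ma, Végh and Vladu [8] recently reduced the dependence on $\kappa$ to a square root, for a path-following method. Todd and Ye [10], extending work of Todd, proved that long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. The exponential lower bound of Allamigeon et al. [1] concerns a doubly exponential reduction of the gap.

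Closest in spirit to our examples are dynamical studies of affine scaling. Bruin et al. [2] found chaotic behavior for $r=1$ with long steps. Hall and Vanderbei [3] and Mascarenhas [9] used zigzagging orbits as counterexamples for primal affine scaling. From these examples we take the idea of an orbit that repeats up to a scaling and a symmetry.

## 4. Affine scaling algorithms of large degree

### 4.1. Upper bounds

In this subsection we consider only complete iterations of Algorithm 1 that end with a positive gap. The first lemma shows that a drop $\delta$ requires movements of order $\sqrt\delta$.

**Lemma 5** Every iteration satisfies
$$\min\{\delta,1/20\}\le4K\sum_i\eta_i^2\qquad\text{and}\qquad\delta\ge\delta_*:=\frac1{8\varrho}.$$

**Proof:** Put $\sigma^2=\sum_i\eta_i^2$. For the first claim we may assume $4K\sigma^2<1/20$, so that $\eta\le\sigma<1/8$. The concave function $u(1-2\eta u^r)$ then attains its minimum over $[1/2,1]$ at $u=1/2$. Lemma 3(c) and (6) give
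$$e^{-2\delta}\ge1-2^{1-r}\eta-2K\sigma^2\ge0.85 .$$
Hence $\delta<0.1$. By (7) we get $1.8\delta\le1.24\delta+2K\sigma^2$, so $\delta\le4K\sigma^2$.

For the second claim, note that $\delta_*\le1/24$, so we may assume $\delta\le1/20$. By the first claim and (5),
$$0<\delta\le4Kn\eta^2\le4Kn\delta^2e^{4r\delta}.$$
With $u=4r\delta$ this yields $r/(Kn)\le ue^u\le e^{2u}-1$, which is the required bound. ■

Consider a block of consecutive iterations. Let $P_0<\dots<P_T$ be the leader positions, $\delta_t=P_{t+1}-P_t$ the drops, and $A=P_T-P_0$ the total drop. Define
$$N(h)=1+\sum_{t<T}\min\{1,\delta_t/h\}.$$
Then $hN(h)$ is the length of the set $\bigcup_{t\le T}[P_t,P_t+h]$. Also $N(h)\le1+A/h$ and $N(\delta_*)=T+1$. The next lemma relates two scales.

**Lemma 6** If $r\ge4Kn$ and $\delta_*\le h\le1/(2K)$, then
$$N(h)\le1+2n\,N\!\left(\sqrt{h/(2K)}\right).$$

**Proof:** Put $\lambda=\sqrt{h/(8K)}$, so that $2\lambda\ge h$. If $h>1/20$, then $N(h)\le(2\lambda/h)N(2\lambda)\le\sqrt{10}\,N(2\lambda)$, and we are done.

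Let $h\le1/20$. In a given iteration, call coordinate $i$ *near* if $p_i\le P+\lambda$. We have
$$r\lambda\ge\tfrac18\sqrt{(r/K)\log(1+r/(Kn))}\ge\sqrt n/4 .$$
Thus every coordinate that is not near has $\eta_i^2\le\eta^2e^{-\sqrt n}\le\eta^2/n$. A leader is near, so $\sum_i\eta_i^2\le2\big(\sum_{i\text{ near}}\eta_i\big)^2$. Lemma 5 now gives
$$\min\{1,\delta/h\}\le\sqrt{\min\{1,\delta/h\}}\le\sum_{i\text{ near}}\min\{1,\eta_i/\lambda\}. \tag{8}$$

Fix $i$, and consider the intervals $[p_i,\,p_i+\min\{\eta_i,\lambda\}]$ over the iterations in which $i$ is near. By (5) their interiors are disjoint. They lie in $\bigcup_t[P_t,P_t+2\lambda]$, so their total length is at most $2\lambda N(2\lambda)$. Summing (8) over the block completes the proof. ■

Iterating Lemma 6 gives the first complexity result.

**Theorem 7** For all $n\ge3$, $r\ge1$, $\kappa\ge0$ and every integer $j\ge0$,
$$H(n,r,\kappa)\le7K(3n)^j(\varrho/K)^{2^{-j}}.$$
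In particular, $H\le7(Kn+r)$.

**Proof:** In the neighborhood, the gap lies between $nV^2/2$ and $nV^2$. A block that does not halve the gap therefore has $A\le\log2$.

For $j=0$ we get $T+1\le1+A/\delta_*\le7\varrho$. If $r<4Kn$, then $\varrho<3Kn$, and the bounds for $j\ge1$ follow from this one.

Otherwise put $h_0=\delta_*$ and $h_{i+1}=\sqrt{h_i/(2K)}$. Then $1/h_j=2K(4\varrho/K)^{2^{-j}}\le8K(\varrho/K)^{2^{-j}}$. By Lemma 6,
$$T+1=N(h_0)\le(3n)^jN(h_j)\le(3n)^j(1+A/h_j),$$
which gives the claim. ■

When $r$ is very large, we can also use the fact that only $n-1$ coordinates compete for the lead.

**Theorem 8** Let $r\ge4Kn$ and $k=\lceil\log_{3/2}\log(10r)\rceil$. Then
$$H(n,r,\kappa)\le(64Kn^3)^2\binom{n+k-2}{k}.$$

**Proof:** Put $\beta=(64Kn^3)^{-2}$ and $g_\ell=\beta^{(3/2)^\ell}$. An iteration has *level* $\ell$ if $g_{\ell+1}<\delta\le g_\ell$. Since $\delta_*\ge1/(10r)>g_k$, every iteration with $\delta\le\beta$ has a level in $\{0,\dots,k-1\}$. We use two facts.

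(i) Suppose that all drops in a block are at most $g$, where $\delta_*\le g\le\beta$. Since $\sqrt{g/(2K)}\ge4ng$, Lemma 6 gives $A/g\le2n+A/(2g)$. Hence $A\le4ng$.

(ii) In an iteration of level $\ell$, (5) and Lemma 5 show that a leader advances by at least
$$\eta\ge\sqrt{\delta/(4Kn)}>g_\ell^{3/4}/\sqrt{4Kn}\ge4ng_\ell .$$

Take a block with all drops at most $\beta$ that does not contain the first iteration of the run. Choose a leader $i_t$ at each iterate. Call iteration $t'\le t$ *visible at $t$* if no iteration in $[t',t]$ has a smaller level than $t'$.

If $t'$ is visible at $t$, then by (i) and (ii) the coordinate $i_{t'}$ is not a leader at any of the iterates $t'+1,\dots,t+1$. So the leaders of the visible iterations differ from each other and from $i_{t+1}$. By (6), some coordinate starts the block at distance $\frac12\log2>4n\beta$ from the leader. By (i), it never leads in the block. Hence at most $n-2$ iterations are visible at $t$.

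Let $c_t\in\mathbb Z_{\ge0}^k$ count the visible iterations of each level. A new iteration of level $\ell$ keeps the entries before entry $\ell$ and increases entry $\ell$ by one. The nonzero vectors $c_t$ therefore increase lexicographically. Their entries sum to at most $n-2$, so the block has at most $\binom{n+k-2}{k}-1$ iterations.

Before the gap is halved, at most $(\log2)/\beta$ iterations have $\delta>\beta$. Together with the first iteration, they cut the run into at most $2+(\log2)/\beta\le1/\beta$ such blocks. The bound follows. ■

### 4.2. Lower bounds

For large $r$, essentially only the leader moves to first order. A coordinate on the lower boundary of the neighborhood loses an amount of order $\eta^2$. The line search then stops when $\eta^2$ is comparable to the distance between the first two positions. Each drop is thus roughly the square of the distance jumped by the leader. We prescribe the order of the leaders and solve these relations by a fixed point argument.

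The order is described by a word. The last occurrence of each letter has *depth* 1. Any other occurrence has depth one more than the least depth found strictly between it and the next occurrence of the same letter. If nothing lies between them, its depth is infinite.

**Lemma 9** For all $b,k\ge1$ there is a word of length $\binom{b+k-1}{k}$ that uses exactly $b$ letters and has all depths at most $k$. It has at most $b^\ell$ occurrences of depth $\ell$.

**Proof:** If $b=1$ or $k=1$, list each letter once. Otherwise take a word $U'$ for $(b,k-1)$. Append a word $U''$ for $(b-1,k)$ on the letters other than the final letter of $U'$. The lengths add up by Pascal's rule.

Depths in $U''$ do not change, and the final letter of $U'$ keeps depth 1. Other occurrences that had depth 1 in $U'$ now have depth at most 2. By induction from right to left, every depth in $U'$ grows by at most one.

For each letter, the intervals between its consecutive occurrences are disjoint. Hence there are at most $b$ times as many occurrences of depth $\ell$ as of depth $\ell-1$. ■

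Our examples have $q=0$. For $n-4\le d\le n-1$ and $\gamma\in\mathbb R^d$, define $M$ by
$$s_i=x_i\quad(i\le d),\qquad s_j=x_j+\sqrt2\sum_{i\le d}\gamma_ix_i\quad(j>d). \tag{9}$$
This matrix is unit lower triangular, so (3) always has a unique solution. We call the coordinates $j>d$ *blocking*.

For a positive $z\in\mathbb R^d$ with $Z=\max(z)$, let $X(z)\in\mathcal F^0$ be the point with
$$x_i=s_i=z_i\quad(i\le d),\qquad x_j=\frac{Ze^{-y}}{\sqrt2},\quad s_j=\frac{Ze^{y}}{\sqrt2}\quad(j>d),\qquad\sinh y=\frac{\gamma^Tz}{Z}. \tag{10}$$
Its blocking products equal $Z^2/2$.

**Proposition 10** Let $n\ge3$, $r\ge3$, $k\ge0$ and $\Gamma,h>0$. Put $h_0=h$ and $h_\ell=\Gamma^2h_{\ell-1}^2/16$. Assume that
$$4\Gamma^2\le K,\qquad(1+\Gamma^2)nh\le10^{-3},\qquad h_k\ge\frac{4\log r}{r}. \tag{11}$$

(A) Let $k\ge1$ and $d=n-1$. Suppose that $\sum_i\gamma_i=0$ and $\Gamma/2\le|\gamma_i|\le\Gamma$ for all $i$. Then, from a suitable starting point, Algorithm 1 completes $\binom{n+k-2}{k}-1$ iterations on (9) without halving the gap.

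(B) Suppose that $\Gamma^2n^2h\ge64$. Then there are an LCP of the form (9), a starting point and an integer $T\ge(n/4)^k/k!$ with the following property. All directions pass the $\kappa$-test, and every $T$ iterations multiply the gap by the same factor, which is at least $e^{-4h}$.

**Proof:** By (11), the numbers $h_\ell$ decrease and $r\ge4000n$. In case (B) we also have $n\ge64000$.

*Step 1: the order of the leaders.* We choose $i_0,\dots,i_{T-1}$ and a permutation $\Pi$ of $\{1,\dots,d\}$, and continue the sequence by $i_{t+T}=\Pi i_t$.

In case (A), call all $b=n-1$ coordinates *fast*. Let $i_0,\dots,i_{T-1}$ be the word of Lemma 9, and let $\Pi$ be the identity.

In case (B) we use $b$ fast and $m$ *slow* coordinates, with $d=b+m$. If $k\ge1$, take $b=m=2\lfloor(n-1)/4\rfloor$. If $k=0$, take $b=0$ and $m=2\lfloor(n-1)/2\rfloor$. Let $i_0,\dots,i_{T-2}$ be the word of Lemma 9 on the fast coordinates (empty if $k=0$), and let $i_{T-1}$ be slow. Then $m\ge n/4$ and $T\ge(n/4)^k/k!$.

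Still in case (B), let $\Pi$ shift each of the two classes cyclically. Put $\gamma_i=(-1)^i\Gamma$ for fast $i$ and $\gamma_i=(-1)^i\omega$ for slow $i$, where $\omega$ is an unknown. Then $\gamma_{\Pi i}=-\gamma_i$.

In both cases let $\pi_i(t)=\min\{t'\ge t:i_{t'}=i\}$.

*Step 2: the unknowns.* Fix $\delta_{T-1}=h$. Let $\mathcal C$ be the set of all choices of

* numbers $\delta_0,\dots,\delta_{T-2}$ with sum at most $h$, where $\delta_t\ge h_\ell$ if occurrence $t$ has depth $\ell$;
* numbers $\xi_{i,t}\in[0,r^{-3}]$ for $i\le d$ and $t<T$, with $\xi_{i_t,t}=0$;
* in case (B), a number $\omega\in[1/(2m\sqrt h),\,2/(m\sqrt h)]$.

The last condition implies $\omega\le\Gamma$. The set $\mathcal C$ is compact and convex. It is nonempty by Lemma 9, because $\sum_{\ell\ge1}b^\ell h_\ell\le h\sum_{\ell\ge1}(b\Gamma^2h)^\ell\le h$.

Extend the unknowns by $\delta_{t+T}=\delta_t$ and $\xi_{\Pi i,t+T}=\xi_{i,t}$. Define
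$$P_t=\sum_{t'<t}\delta_{t'},\qquad Z_t=e^{-P_t},\qquad z_{i,t}=\exp\big(-P_{\pi_i(t)}+\xi_{i,t}\big),$$
$$J_t=P_{\pi_{i_t}(t+1)}-P_t,\qquad\theta_t=1-z_{i_t,t+1}/Z_t .$$
Here $J_t$ is the intended jump of the leader, and $\theta_t$ is the intended step length. The numbers $\xi_{i,t}$ allow for the slight motion of the other coordinates.

All $\delta_t$ are at least $4\log r/r$. Hence the vector $z_t=(z_{i,t})_i$ has maximum $Z_t=z_{i_t,t}$, and
$$(z_{i,t}/Z_t)^{2r}\le2r^{-8}\qquad(i\ne i_t). \tag{12}$$

Let $y_t$ be the value of $y$ in (10) for $z=z_t$, and put
$$E_{i,t}=-\sum_{t\le t'<\pi_i(t)}\log\!\big(1-\theta_{t'}(z_{i,t'}/Z_{t'})^{2r}\big),$$
$$D_t=\log\cosh(y_{t+1}-y_t)-\log(1-2^{-r}\theta_t).$$
We have $z_{\Pi i,t+T}=e^{-P_T}z_{i,t}$. Therefore $y_{t+T}=y_t$ in case (A) and $y_{t+T}=-y_t$ in case (B). In both cases $D_{t+T}=D_t$ and $E_{\Pi i,t+T}=E_{i,t}$.

*Step 3: estimates on $\mathcal C$.* Each fast coordinate occurs in every period, so it satisfies $P_{\pi_i(t)}-P_t\le3h$. Its jumps $J_t$ within one period also sum to at most $3h$. A slow coordinate satisfies $P_{\pi_i(t)}-P_t\le2mh$, and its jump lies in $[mh,2mh]$.

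All these distances are at most $0.002$. Thus each sum $E_{i,t}$ has at most $r$ terms, and (12) gives
$$0\le E_{i,t}\le r^{-3}. \tag{13}$$
Since $1/r\le J_t\le0.002$, we also have $0.99J_t\le\theta_t\le J_t$.

The fast coefficients sum to zero, so their contribution to $\sinh y_t$ is at most $3b\Gamma h$ in absolute value. The slow values $z_{i,t}/Z_t$, listed in decreasing order, carry alternating signs, and their number is even. They therefore contribute at most $2m\omega h$. Hence
$$|\sinh y_t|\le3n\Gamma h\le0.003\min\{1,\Gamma\}. \tag{14}$$

Now let $t\le T-2$, or let $t=T-1$ in case (B). Put $G_t=|\gamma_{i_t}|J_t$. We claim that
$$G_t^2/4\le D_t\le G_t^2. \tag{15}$$

First we bound $G_t$ from below. If $t\le T-2$ has depth $\ell$, then $J_t$ includes a drop of size at least $h_{\ell-1}$. For $\ell=1$ this is $\delta_{T-1}$, and for $\ell>1$ it exists by the definition of depth. Thus
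$$G_t^2\ge4h_\ell . \tag{16}$$
For the slow step, $G_t\ge\sqrt h/2$. In both cases $G_t^2\ge1/r$.

The definitions give
$$\sinh y_{t+1}-\sinh y_t=-\gamma_{i_t}\theta_t+(1-e^{-\delta_t})\sinh y_{t+1}+\sum_{i\ne i_t}\gamma_i\frac{z_{i,t+1}-z_{i,t}}{Z_t}.$$
The last sum is at most $n\Gamma r^{-3}\le\Gamma r^{-2}$ in absolute value. By (14), the last two terms together are at most $0.004\,\Gamma J_t$ for a fast step, and at most $0.004\sqrt h$ for the slow step. In either case they are at most $0.01G_t$.

Using (14) again, we obtain
$$0.97G_t\le|y_{t+1}-y_t|\le\min\{1.01G_t,\;0.006\}.$$
The first term of $D_t$ therefore lies in $[0.46G_t^2,\,0.52G_t^2]$. The second lies between $0$ and $2^{-r}\le0.01G_t^2$. This proves (15).

*Step 4: the fixed point.* Define a continuous map on $\mathcal C$ by
$$\delta_t\mapsto D_t\quad(t\le T-2),\qquad\xi_{i,t}\mapsto E_{i,t},\qquad\omega\mapsto\omega\sqrt{h/D_{T-1}},$$
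where the last component is present only in case (B).

This map takes $\mathcal C$ into itself. For $\xi$, use (13) and $E_{i_t,t}=0$. The lower bounds on the drops follow from (15) and (16). The new drops sum to at most $b\Gamma^2(3h)^2\le h$. By (15), the new $\omega$ lies in $[\sqrt h/J_{T-1},\,2\sqrt h/J_{T-1}]$, which is inside the allowed interval.

By Brouwer's theorem the map has a fixed point. There $\xi=E$. In addition, $\delta_t=D_t$ holds for $t\le T-2$ in case (A), and for all $t$ in case (B).

*Step 5: the fixed point is a run of Algorithm 1.* The points $X(z_t)$ lie in the neighborhood, since $z_{i,t}\ge e^{-0.002}Z_t$. Let $t$ satisfy $\delta_t=D_t$. Then $X(z_t)$ and $X(z_{t+1})$ satisfy (4) with $\eta=\theta_t$:

* for the leader, by the definition of $\theta_t$;
* for the other $i\le d$, because $\xi=E$;
* for the blocking coordinates, because $\delta_t=D_t$.

By Lemma 3(b), the two points are joined by an admissible step of length $\theta_t$.

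We check that no longer step is admissible. We have $\Delta x_n\Delta s_n<0$, since otherwise $e^{-2\delta_t}=w_n^+/w_n\ge1-2^{1-r}$, contrary to $\delta_t\ge4/r$. Hence the quadratic $w_{i_{t+1}}(\eta)-2w_n(\eta)$ is strictly convex. It is nonpositive at $0$ and vanishes at $\theta_t$, so it is positive for all $\eta>\theta_t$.

Next we check the test. The leader contributes $Z_t^2$ to the positive sum in (2). By (12), $\big(\sum_{i\le d}|\Delta x_i|\big)^2\le2Z_t^2$. Each of the at most four blocking coordinates therefore has
$$\Delta x_j\Delta s_j\ge-\tfrac14(\Delta s_j-\Delta x_j)^2\ge-\Gamma^2Z_t^2 .$$
Since $4\Gamma^2\le K$, the direction passes the $\kappa$-test.

In case (A), the first $T-1$ steps multiply each $v_i$ by at least $e^{-4h}$, so they do not halve the gap. In case (B), any $T$ consecutive steps multiply the gap by exactly $e^{-2P_T}\ge e^{-4h}$. ■

Part (A) gives a counterpart of Theorem 8 with a binomial coefficient of the same form.

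**Theorem 11** For each $n\ge3$ there is a rational positive definite $n\times n$ matrix with the following property. If $k\ge1$ and $r\ge(40n)^{6\cdot2^k}$, then for $q=0$ and a suitable starting point, Algorithm 1 needs at least
$$\binom{n+k-2}{k}$$
iterations to halve the gap. Consequently, for fixed $n\ge3$ and $\kappa\ge0$,
$$H(n,r,\kappa)=\Theta\big((\log\log r)^{n-2}\big)\qquad(r\to\infty).$$

**Proof:** Put $d=n-1$, $\Gamma=1/(\sqrt2\,n)$ and $h=1/(2000n)$. Build $\gamma$ from pairs $(\Gamma,-\Gamma)$, together with one triple $(\Gamma,-\Gamma/2,-\Gamma/2)$ if $d$ is odd. The matrix (9) is then rational. Since $\|\gamma\|^2<2$, completing the square gives $x^TMx>0$ for all $x\ne0$.

We have $\Gamma^2h/16=(40n)^{-3}$, so
$$h_k=32n^2(40n)^{-3\cdot2^k}\ge32n^2r^{-1/2}\ge\frac{4\log r}{r}.$$
The other conditions in (11) hold for every $\kappa\ge0$, and Proposition 10(A) applies.

For fixed $n$, we may take $k=\log_2\log r-O(1)$. The binomial coefficient then has order $(\log\log r)^{n-2}$, and Theorem 8 gives the matching upper bound. ■

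With $k=n$, Theorem 11 gives at least $2^{n-2}$ iterations for a single halving of the gap on a monotone LCP. Part (B) shows that Theorem 7 is sharp for polynomial degrees.

**Theorem 12** Fix $a>1$. Let $n$ be sufficiently large in terms of $a$, let $\kappa\ge0$, and let $(Kn)^{1+1/a}\le r\le n^a$. Then
$$H(n,r,\kappa)=\Theta(\Phi),\qquad\Phi=K\min_{j\in\mathbb Z_{\ge0}}n^j(\varrho/K)^{2^{-j}}.$$
Moreover, on a single LCP of the form (9) and from a single starting point, Algorithm 1 needs $\Omega(\Phi\log((x^0)^Ts^0/\varepsilon))$ iterations for every $\varepsilon\le(x^0)^Ts^0/2$. All constants depend only on $a$.

**Proof:** Put $R=\varrho/K$. We have $r/(Kn)\ge r^{1/(a+1)}$. Hence $R/n\to\infty$, and for large $n$,
$$R\le n^a,\qquad\frac{K\log r}{r}\le\frac{a+1}{R}.$$
The minimizing $j$ is at most $a$, so Theorem 7 gives $H=O(\Phi)$.

For the lower bound, put $c_1=a+3$ and $c_2=8\cdot10^4c_1$, and assume $n\ge c_2$. Let $k\ge0$ be the largest integer with $R^{2^{-k}}\ge c_2n$. Then $k\le\log_2a$ and $R^{2^{-k}}<(c_2n)^2$. Choose
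$$\Gamma^2=K/4,\qquad u=c_1\max\{R^{-2^{-k}},\,n^{-2}\},\qquad h=64u/K .$$
The hypotheses of Proposition 10(B) hold, because
$$\Gamma^2n^2h=16un^2\ge64,\qquad(1+\Gamma^2)nh\le80un\le10^{-3},$$
$$h_k=\frac{64}{K}\,u^{2^k}\ge\frac{64c_1}{KR}\ge\frac{4\log r}{r}.$$

The resulting run uses at least $T/(4h)$ iterations per unit decrease of the logarithm of the gap, up to one incomplete period. Since $T\ge(n/4)^k/k!$ and $u\le c_1c_2^2R^{-2^{-k}}$, this rate is $\Omega(Kn^kR^{2^{-k}})$, and hence $\Omega(\Phi)$. ■

For $\kappa=0$ and $r=n^\alpha$ with fixed $\alpha>1$, Theorem 12 gives
$$H=n^{f(\alpha)+o(1)},\qquad f(\alpha)=\min_{j\in\mathbb Z_{\ge0}}\,(j+\alpha2^{-j}).$$
The function $f$ is linear between consecutive powers of two, and $f(2^j)=j+1$.

### 4.3. Fixed step length

Without the line search, the iteration bound need not depend on the degree.

**Proposition 13** Replace the line search in Algorithm 1 by the fixed step $\eta=1/(10Kn)$. For every $r\ge1$, the iterates remain strictly feasible and satisfy $\max w\le3\min w$. Each complete iteration multiplies the gap by at most $1-1/(10Kn^2)$.

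**Proof:** Let $\mu=x^Ts/n$. We show that the inequalities
$$w_i-\mu/10\ge0.35V^2,$$
which hold at the start, are preserved.

By Lemma 3(c), all products stay positive along the step, so the new point is strictly feasible. By (4), $w_j-w_j^+\ge w_j\eta_j$ for every $j$. The gap therefore falls by at least $\eta V^2\ge\eta\mu$, which is the stated rate.

The same inequality gives $K\sum_jw_j\eta_j^2\le(\mu-\mu^+)/10$. Lemma 3(c) then yields
$$w_i^+-\mu^+/10\ge w_i-\mu/10-2\eta_iw_i .$$
If $w_i\ge V^2/2$, the right side is at least $(0.4-\eta)V^2\ge0.35(V^+)^2$.

Otherwise it is at least $(0.35-2^{-r}\eta)V^2$, and it suffices to show that $2^{-r}\eta\le0.35(1-e^{-2\delta})$. For $\delta\le0.1$ this follows from (7). For $\delta>0.1$ it follows from $\eta\le1/30$. ■

## 5. Summary

When every Newton direction is tested, the exponential factor in the affine scaling bound of [4] is unnecessary. Degrees between $1$ and $O((1+\kappa)n)$ share the bound known for $r=1$. For larger degrees the exact line search can slow the algorithm down without limit. We determined the order of this slowdown for fixed dimension, and for polynomial degrees $r\ge(Kn)^{1+1/a}$.

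Our examples come from a fixed point theorem. The starting points, and the coefficient $\omega$ in Theorem 12, are real numbers, and we make no claim about their encoding length.

Theorem 12 is a statement about general LCPs. If $M$ itself must be positive semidefinite and $r=n^\alpha$, then Theorems 7 and 11 place the exponent of $n$ at $\log_2\alpha+O(1)$. Its exact value in that class remains open.
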